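\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\let\hat\widehat
\let\tilde\widetilde
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\cQ{{\cal Q}}
\newcommand\cM{{\cal M}}
\newcommand\cG{{\cal G}}
\newcommand\Vol{{\sf Vol}}
\newcommand\dist{{\sf dist}}
\newcommand\conv{{\sf conv}}
\newcommand\hull{{\sf hull}}
\newcommand\step[2]{\bigskip\noindent\fbox{\bf Step #1:} {\bf #2}\par\medskip\noindent}

\title{Minimax Manifold Estimation Beyond the Reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a $d$-dimensional manifold in $\R^D$ can be estimated at a polynomial rate when the noise is larger than its reach, and even much larger than its diameter. The noise may have any fixed size per coordinate, so that its length is of order $\sqrt D$. For large noise, the minimax Hausdorff risk is $(D/n)^{2/(2d+1)}$ when the noise fills a normal disc and has unknown radius and density. It is $(D/n)^{2/(2d+3)}$ when the noise is additive and uniform on a ball. These rates hold up to logarithmic factors, for $D\ge 2d+3$ and $D\ge 2d+13$ respectively, with constants that do not depend on $D$. The second rate is attained in time polynomial in both $n$ and $D$.

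\medskip\noindent{\bf Keywords:} Manifold learning, Minimax estimation, Reach, High-dimensional deconvolution.
\end{abstract}

\section{Introduction}

Let $M\subset\R^D$ be a compact $d$-dimensional manifold with reach at least $\kappa$. We wish to recover $M$ from $n$ independent observations
\[
Y_i=\xi_i+Z_i ,
\]
where $\xi_i$ is a random point of $M$ and $\|Z_i\|\le\sigma$. \citet{G12a} began the minimax study of this problem. For noise perpendicular to $M$ with $\sigma<\kappa$, they obtained the rate $n^{-2/(d+2)}$. They asked about spherically symmetric noise, about tractable optimal estimators, and about unknown $\sigma$.

The condition $\sigma<\kappa$ makes the data fill a tube that has $M$ as its core. In high dimensions it is severe, since it limits the noise in each coordinate to about $\kappa/\sqrt D$. When it fails, the normal fibers cross, the density of $Y$ can blow up along caustics, and different manifolds can produce the same support. This paper removes the condition.

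We treat two models, defined in Section \ref{sec:model}. In the \emph{perpendicular model} $\cQ_s^\perp$, the noise lies in the normal disc of dimension $m=D-d$. Its density is smooth, unknown, and may change with $\xi$. In the \emph{additive model} $\cQ^+_s$, the noise is independent of $\xi$ and uniform on a ball of dimension $m=D$. In both we write
\[
\sigma=s\sqrt m ,
\]
so that $s$ is the noise level per coordinate. We use $\kappa$ as the unit of length and assume $1/L\le s\le L$, where $L$ is an arbitrary constant that also bounds the regularity of the model. With $H$ denoting Hausdorff distance, the minimax risk of a class $\cQ$ is
\[
R_n(\cQ)=\inf_{\hat M}\sup_{Q\in\cQ}\E_Q[H(\hat M,M)] .
\]
Estimators take values in the nonempty compact sets. The constants $c,C$ in our results depend on $d$ and $L$ only. We begin with the lower bounds, which are proved in Section \ref{sec:lower}.

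\begin{theorem}\label{thm:lower}
There is $s_0=s_0(d)$ such that, if $s_0\le s\le L$ and $n\ge D\ge 2d+3$, then
\[
R_n(\cQ^\perp_s)\ge \frac{c}{\sqrt{D\wedge\log n}}\left(\frac Dn\right)^{\frac2{2d+1}},
\qquad
R_n(\cQ^+_s)\ge \frac{c}{\log n}\left(\frac Dn\right)^{\frac2{2d+3}} .
\]
\end{theorem}

Both bounds are attained up to logarithmic factors. The perpendicular model is treated in Section \ref{sec:upper}.

\begin{theorem}\label{thm:perp}
Let $n\ge D\ge 2d+3$. There is an estimator, which does not use $s$, such that for all $s\in[1/L,L]$,
\[
\sup_{Q\in\cQ_s^\perp}\E_Q[H(\hat M,M)]\le C\left(\frac{D\log n}{n}\right)^{\frac2{2d+1}},
\]
with $\log^2 n$ in place of $\log n$ when $d=1$. For fixed $D$ it is computable in time polynomial in $n$. If $Q$ has a Lebesgue density bounded by $q_{\max}$, its risk is also at most $C'(\log n/n)^{2/(d+2)}$, where $C'$ depends on $d,L,D$ and $q_{\max}$.
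\end{theorem}

The last statement covers $\sigma<\kappa$. Thus one estimator attains the rate of \citet{G12a} below the reach and the optimal rate far above it. In Section \ref{sec:additive} we treat the additive model, with an estimator that remains fast in high dimensions.

\begin{theorem}\label{thm:add}
Let $n\ge D\ge 2d+13$ and let $s\in[1/L,L]$ be known. There is an estimator such that
\[
\sup_{Q\in\cQ_s^+}\E_Q[H(\hat M,M)]\le C\left(\frac{D\log n}{n}\right)^{\frac2{2d+3}} .
\]
It uses one $D\times D$ eigendecomposition, and at most $C(nD^2+n^{3/2}D)$ arithmetic operations and evaluations of explicit functions of one variable.
\end{theorem}

As $D\to\infty$, any fixed set of coordinates of this noise becomes Gaussian, and the noise becomes arbitrarily long compared with $M$. Yet accuracy $\gamma$ needs only about $D\gamma^{-d-3/2}$ observations, whereas the rates for Gaussian noise are logarithmic. The reason is that the law of $\|Z\|^2$ has a sharp edge, and the height of this edge does not decay with $D$. Our estimators detect these edges even when they are buried inside the support of the data.

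\medskip
{\em Related Work.}
For perpendicular or tubular noise, the bounds of \citet{AL}, \citet{Divol} and \citet{PS} give consistency when $\sigma\to0$. \citet{AS} allow a fixed $\sigma$, of order at most $\kappa/\sqrt{D\log D}$. If the data are exactly uniform on the $\sigma$-neighborhood of $M$ and $\sigma\ge2\kappa$, then even the homology of $M$ is not identifiable \citep{Bala}. We know of no earlier consistent estimator for perpendicular noise of arbitrary size.

For additive Gaussian noise, \citet{G12b} proved logarithmic upper and lower bounds, and \citet{QY} found a polynomial minimax rate when the variance tends to zero. The work closest to ours in aim is \citet{FILN23}. They allow Gaussian noise of any size, for manifolds that lie on the boundary of their convex hull, using a sample size exponential in the inverse accuracy. \citet{CGL} obtain logarithmic rates for unknown noise.

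We borrow several tools. Joining points by local convex hulls is taken from \citet{Divol}, and the initial reduction by principal components from \citet{FILN19}. Our test functions have the parabolic scaling of curvelets \citep{CD}, and our variance bound resembles the tube counting of \citet{Cordoba}. Section \ref{sec:additive} uses the mean shift of \citet{FH}. Its second order accuracy near a manifold is known; see \citet{QY} and the references there.

\medskip
{\em Notation.}
$B(x,r)$ is the closed ball, $S\oplus r=\{y:\dist(y,S)\le r\}$, and $\conv$ is the convex hull. Matrices and derivatives carry operator norms. We write $Q\psi=\int\psi\,dQ$, $Q_n$ for the empirical measure, and
\[
\epsilon_n=D\log n/n .
\]
Constants may change from line to line. A letter in a subscript, as in $C_K$, indicates a further dependence.

\section{Model Assumptions}\label{sec:model}

\subsection{Manifold Conditions}

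Let $\cM$ be the set of compact $d$-dimensional $C^2$ submanifolds $M\subset B(0,L)$ without boundary that have reach at least $1$ and $d$-dimensional volume $\Vol(M)\le L$. Let $P_x$ and $P_x^\perp$ be the orthogonal projections onto the tangent space $T_xM$ and the normal space $T_x^\perp M$. Let $\pi$ be the nearest point map. We use the following standard facts. Parts 1 and 2 are Theorems 4.18 and 4.8 of \citet{Federer}. For part 3 see \citet[Lemma A.2]{FILN19}. Parts 4 and 5 follow from part 3 and the bound on the volume.

\begin{lemma}\label{lem:geo}
Let $M\in\cM$, $x,x'\in M$ and $y\in\R^D$.
\begin{enumerate}
\item $\|P_x^\perp(x'-x)\|\le\|x'-x\|^2/2$. Conversely, this inequality for all pairs implies that the reach is at least $1$.
\item $\pi$ is $2$-Lipschitz on $M\oplus\frac12$.
\item There are a constant $r_0>0$ and a map $g_x$ into $T_x^\perp M$, with $\|g_x(w)\|\le\|w\|^2$ and $\|Dg_x(w)\|\le C\|w\|$, such that
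\[
M\cap B(x,r_0)\subset\{x+w+g_x(w):\ w\in T_xM,\ \|w\|\le r_0\}\subset M .
\]
\item $\|P_x-P_{x'}\|\le C\|x-x'\|$ and $\dist(y,M)\le\|P_x^\perp(y-x)\|+C\|y-x\|^2$.
\item $\Vol(M\cap B(y,r))\le Cr^d$ for all $r$, and $\Vol(M\cap B(x,r))\ge cr^d$ for $r\le1$.
\end{enumerate}
\end{lemma}

Both estimators first find a finite set $X$ close to $M$, and then return
\[
\hull(X,\eta)=\bigcup_{y\in X}\conv\bigl(X\cap B(y,5\eta)\bigr).
\]

\begin{lemma}\label{lem:hull}
Suppose that $X\subset M\oplus K\eta^2$, $M\subset X\oplus\eta$ and $\eta\le c_K$. For $x\in M$ and $w\in T_xM$ with $\|w\|\le\eta$, the point $x+w$ is within $(K+13)\eta^2$ of $\conv(X\cap B(x,4\eta))$. Moreover, $H(\hull(X,\eta),M)\le C_K\eta^2$.
\end{lemma}

\begin{proof}
For each unit vector $u\in T_xM$, some $y\in X$ is within $\eta$ of $x+2\eta u+g_x(2\eta u)$. Then $\|y-x\|\le4\eta$ and $\langle u,y-x\rangle\ge\eta$. By the separation theorem, $w=P_x(y'-x)$ for some $y'\in\conv(X\cap B(x,4\eta))$. Every $y\in X\cap B(x,4\eta)$ has $\|\pi(y)-x\|\le5\eta$, so $\|P_x^\perp(y-x)\|\le(K+13)\eta^2$. This bound passes to $y'$ and proves the first claim. Taking $w=0$ shows that $M$ is close to the hull. Conversely, let $y'\in\conv(X\cap B(y,5\eta))$ with $y\in X$, and put $x=\pi(y)$. In the same way, $\|y'-x\|\le6\eta$ and $\|P_x^\perp(y'-x)\|\le C_K\eta^2$. Now use part 4 of Lemma \ref{lem:geo}.
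\end{proof}

\subsection{Distributional Assumptions}

Let ${\cal U}_x$ be the uniform distribution on the disc $T_x^\perp M\cap B(0,\sigma)$. The class $\cQ_s^\perp$ consists of the laws of $\xi+Z$, where $M\in\cM$ and $(\xi,Z)$ has law
\[
f(x,z)\,{\cal U}_x(dz)\,\Vol(dx).
\]
We require that $1/L\le f\le L$ and that $f(x,\cdot)$ has continuous derivatives up to order $d+1$, all bounded by $L$. In $x$, the function $f$ need only be measurable. \citet{G12a} define their model with constant $f$, and prove their lower bound with distributions that are uniform on the tube, for which $f$ is proportional to a Jacobian. For $L$ large enough, our class contains both.

The class $\cQ_s^+$ consists of the laws of $\xi+Z$, where the law $\mu$ of $\xi$ has a density between $1/L$ and $L$ on some $M\in\cM$, and $Z$ is independent of $\xi$ and uniform on $B(0,\sigma)$.

The next lemma is the reason that our constants do not depend on $D$. Let $Z$ be uniform on the ball of radius $\sigma=s\sqrt m$ in $\R^m$, let $\Theta$ be uniform on its boundary, and put
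\[
t=\sigma^2-\|Z\|^2 .
\]

\begin{lemma}\label{lem:noise}
Fix $k\le m-2$, and let $\zeta$ be the first $k$ coordinates of $Z$. On $\{t\ge0\}$, the pair $(t,\zeta)$ has density
\[
p_k(t,\zeta)=p_k(0,0)\left(1-\frac{t+\|\zeta\|^2}{\sigma^2}\right)_+^{(m-k-2)/2},\qquad c_k\le p_k(0,0)\le C_k .
\]
The first $k$ coordinates of $\Theta$ have density $2s^2p_k(0,\cdot)$. If $0\le2j\le m-k-2$, the weak derivatives of $p_k$ of order $j$ on $\{t>0\}$ are bounded by $C_{j,k}e^{-c(t+\|\zeta\|^2)}$.
\end{lemma}

\begin{proof}
Polar coordinates give both densities, with
$2s^2p_k(0,0)=(\pi\sigma^2)^{-k/2}\,\Gamma(\frac m2)/\Gamma(\frac{m-k}2)$.
Let $q$ denote the base of the power. Since $m/\sigma^2\le L^2$, a derivative of order $j$ is at most $C_{j,k}(1+\|\zeta\|)^jq_+^{(m-k-2)/2-j}$. If this exponent is at least $m/4$, use $q\le e^{-(t+\|\zeta\|^2)/\sigma^2}$. Otherwise $m$ is bounded, and so is the support.
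\end{proof}

\section{Minimax Lower Bound}\label{sec:lower}

\subsection{A Geometric Construction}

As in \citet{G12a}, we raise a small bump on a flat part of a manifold. We then surround the bump with concentric ripples. The normal fibers of the ripples focus on the axis of the bump, and the resulting caustic hides it. Each ripple rises in a new coordinate direction, so that together they cover almost all directions.

Write $y=(v,z)\in\R^d\times\R^{D-d}$, and let $e_1,e_2,\ldots$ be the standard basis of $\R^{D-d}$. Fix a smooth closed hypersurface $M_*\subset\R^{d+1}\subset\R^D$, with reach at least $10$, that coincides with $\R^d\times\{0\}$ in $B(0,10)$. Fix a smooth $\varphi:\R\to[-1,1]$, supported in $(1,2)$, that equals $1$ on one interval and $-1$ on another. Fix a smooth $\beta:\R^d\to[0,1]$, supported in the open unit ball, with $\beta(0)=1$.

Let $\epsilon>0$ be a small constant depending only on $d$, and let $h\le1/8$. Put
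\[
r_j=2^{-j},\qquad J=\max\{j\le D-d:\ r_j\ge2h\},\qquad t_n=1+\min\{\sigma,C\sqrt{\log n}\},\qquad \gamma=\frac{\epsilon h^2}{t_n},
\]
with $C$ large. For a unit vector $e\in\R^{D-d}$, form $M_e$ by replacing the flat unit disc in $M_*$ by the graph of
\[
g_e(v)=\gamma\,\beta(v/h)\,e+\sum_{j=1}^J\epsilon r_j^2\,\varphi(\|v\|/r_j)\,e_j .
\]
The terms have disjoint supports.

\begin{theorem}\label{thm:geometric}
Assume the conditions of Theorem \ref{thm:lower}. Each model contains distributions $Q_e$ with manifold $M_e$, and there are distributions $\tilde Q_e$ and $\bar Q$, such that:
\begin{enumerate}
\item $H(M_e,M_{e'})\ge\gamma/4$ whenever $\|e-e'\|\ge1/2$.
\item $Q_e$ and $\tilde Q_e$ are within $1/(10n)$ in total variation.
\item $\chi^2(\tilde Q_e,\bar Q)$ is at most $Ch^{2d+1}$ in the perpendicular model, and at most $Ch^{2d+3}\log(1/h)$ in the additive model.
\end{enumerate}
\end{theorem}

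The proof is in Section \ref{app:lower}.

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A maximal $1/2$-separated set of unit vectors $e$ has at least $2^{D-d-1}\ge8$ elements, and $D-d-1\ge D/2$. Draw $e$ uniformly from this set. The mutual information between $e$ and a sample from $\tilde Q_e$ is at most $n\max_e\chi^2(\tilde Q_e,\bar Q)$. In the two models take
\[
h=c\,(D/n)^{1/(2d+1)}\qquad\text{and}\qquad h=c\,\bigl(D/(n\log n)\bigr)^{1/(2d+3)}
\]
respectively. For small $c$, the information is at most $\frac16(D-d-1)\log2$. By Fano's inequality, every rule for guessing $e$ fails with probability at least $1/2$. By part 2, it fails with probability at least $2/5$ when the sample comes from $Q_e$. By part 1, an estimate with error less than $\gamma/8$ determines $e$. Hence the risk is at least $\gamma/20$. The result follows because $t_n\le C\sqrt{D\wedge\log n}$.
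\end{proof}

\section{Upper Bound for Perpendicular Noise}\label{sec:upper}

In this section $m=D-d\ge d+3$. We call the boundary of a normal disc its \emph{rim}.

\medskip\noindent\fbox{\bf Outline of proof.}
\begin{description}
\item[Step 1.] We define a statistic that tests whether a given sphere is close to a rim.
\item[Step 2.] We show that the contributions of the other discs nearly cancel, however the discs cross.
\item[Step 3.] We show that near every point of $M$, some test at scale about $h$ has mean of order $h^{d+2}$.
\item[Step 4.] We bound the variance by about $h^3$. Comparing $h^{d+2}$ with $\sqrt{h^3\epsilon_n}$ then determines $h$.
\item[Step 5.] We remove false detections and obtain an estimator with error of order $h^2$.
\end{description}

\step{1}{The Tests}
The reach gives no control on the continuity of the curvature. However, the curvature is nearly constant, in an averaged sense, on some ball at a comparable scale. The next two lemmas are proved in Section \ref{app:tests}. A \emph{frame} is a $D\times d$ matrix with orthonormal columns.

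\begin{lemma}\label{lem:spot}
There is a constant $C_0$ with the following property. Let $0<\varepsilon\le1$, $h\le c\varepsilon$ and $x_0\in M$. There are a point $a\in M\cap B(x_0,h)$, a radius $r_*\in[c_\varepsilon h,h]$, a frame $U$ spanning $T_aM$, and a linear map $A:\R^D\to\R^{d\times d}$ with $\|A\|\le C_0$, such that
\[
U^T(x+z-a)=(I-A(z))\,U^T(x-a)+{\cal E}_xz,\qquad\|{\cal E}_x\|\le C\varepsilon r_*,
\]
for all $x\in M\cap B(a,r_*)$ and $z\in T_x^\perp M$.
\end{lemma}

Let $\cG(K)$ be the set of $d\times d$ matrices $G$ with $\|G\|\le K$ and $\|(I-G)^{-1}\|\le K$. The second lemma says that a fixed fraction of each rim stays away from the caustic of the neighboring fibers.

\begin{lemma}\label{lem:window}
There is a constant $K_0$ such that $\P(A(\Theta)\in\cG(K_0))\ge c$ for every linear map $A:\R^m\to\R^{d\times d}$ with $\|A\|\le C_0$.
\end{lemma}

Fix three smooth, compactly supported functions. The function $\chi:\R^d\to[0,1]$ equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. The function $\omega:\R^{d\times d}\to[0,1]$ equals $1$ on $\cG(K_0)$ and vanishes outside $\cG(2K_0)$. The function $\Psi:\R\to\R$ equals $1$ on $[-1,1]$ and has $\int u^j\Psi(u)\,du=0$ for $0\le j<d$. Thus $\Psi'$ is orthogonal to all polynomials of degree at most $d$.

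A \emph{test} is a tuple $(a,U,A,\varrho,\ell)$, where $\|a\|\le L$, $U$ is a frame, $\|A\|\le C_0$, $0\le\varrho\le L^2D$ and $0<\ell\le1/2$. Here $\varrho$ is a guess for $\sigma^2$. The test function is
\[
\psi(y)=\chi\left(\frac{U^T(y-a)}{\ell}\right)\omega\bigl(A(y-a)\bigr)\,\Psi'\left(\frac{\|y-a\|^2-\varrho}{\tau}\right),\qquad\tau=\Lambda\ell^2 ,
\]
where the constant $\Lambda\ge1$ is chosen in Step 3. For $x\in M$ put
\[
r=\|x-a\|,\qquad b=\|P_x^\perp(a-x)\|,\qquad\theta=\|U^TP_x^\perp\|=\|UU^T-P_x\|,\qquad u_x=r^2+\sigma^2-\varrho .
\]
Let $Z\sim{\cal U}_x$. Take the first axis of $T_x^\perp M$ along $P_x^\perp(a-x)$, and let $\zeta$ be the first coordinate of $Z$. Then $Q\psi=\int_M{\cal I}(x)\,\Vol(dx)$, where
\begin{equation}\label{eq:I}
{\cal I}(x)=\E\left[F(Z)\,\Psi'\left(\frac{u_x-t-2b\zeta}{\tau}\right)\right].
\end{equation}
Here $F(z)$ is $f(x,z)$ times the first two factors of $\psi(x+z)$, so that
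\begin{equation}\label{eq:F}
\|\nabla^jF\|\le C(1+\theta/\ell)^j,\qquad j\le d+1 .
\end{equation}

\step{2}{Cancellation}

\begin{lemma}\label{lem:cancel}
Let $K\ge1$ and $C_{K,\Lambda}\ell^2\le\delta_0\le1$. Suppose that every $x$ in a set $M'\subset M$ satisfies
\[
b+|u_x|\ge(\delta_0+r^2)/K\qquad\text{and}\qquad\theta\le K(\sqrt{\delta_0}+r).
\]
Then $\int_{M'}|{\cal I}|\,d\Vol\le C_{K,\Lambda}\,\ell^{d+3}/\sqrt{\delta_0}$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $K$ and $\Lambda$. Fix $x\in M'$, and put $\delta=\delta_0+r^2\le C$ and $\phi=\ell/\sqrt\delta\le1/2$. It suffices to show that
\begin{equation}\label{eq:pointwise}
|{\cal I}(x)|\le C\ell^2\phi^{d+1},
\end{equation}
because $\int_M(\delta_0+r^2)^{-(d+1)/2}d\Vol\le C\delta_0^{-1/2}$ by part 5 of Lemma \ref{lem:geo}.

Let $q=1-(t+\zeta^2)/\sigma^2$ and $u=t+2b\zeta$. For fixed $u$, the quantity $\sigma^2q$ equals a constant minus $(\zeta-b)^2$. Along such a line we therefore have
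\begin{equation}\label{eq:line}
\int_{q>0}q^{-1/2}\,d\zeta\le\pi\sigma .
\end{equation}
Given $(t,\zeta)$, the mean of $F(Z)$ is $\bar F(t,\zeta)=\E F(\zeta,\sigma\sqrt q\,\Omega)$, where $\Omega$ is a uniform unit vector in $\R^{m-1}$. Fix a smooth $\eta:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put
\[
W(t,\zeta)=p_1(t,\zeta)\,\bar F(t,\zeta)\,\eta(q/\phi^2).
\]
Only the values $|u-u_x|\le C\ell^2$ contribute to \eqref{eq:I}. By \eqref{eq:line}, replacing $p_1\bar F$ by $W$ changes ${\cal I}(x)$ by at most
\[
C\ell^2\sigma(\sqrt2\,\phi)^{m-2}\le C\ell^2\phi^{d+1}.
\]
Here we used $m-2\ge d+1$, $\sqrt2\,\phi\le2^{-1/2}$ and $\sigma\le L\sqrt m$.

Next we differentiate $W$. On its support, $q^{-1/2}\le1/\phi$. The derivatives of $q$ are at most $C(1+|\zeta|)/m$. Put $\lambda=(1+|\zeta|)/(\phi\sqrt q)$. The derivatives of order $j\ge1$ of $p_1$, of $\eta(q/\phi^2)$ and of $\sigma\sqrt q$ are then at most $C\lambda^jp_1$, $C\lambda^j$ and $C\phi\lambda^j$ respectively. By \eqref{eq:F}, $\|\nabla^jF\|\le C\phi^{-j}$, so the chain rule bounds the derivatives of $\bar F$ by $C\lambda^j$. Hence
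\[
|\partial^jW|\le C\phi^{-j}(1+|\zeta|)^j\,q^{(m-3-j)/2}\,1\{q>0\},\qquad j\le d+1 .
\]
As in Lemma \ref{lem:noise}, this is at most $C\phi^{-j}e^{-c\zeta^2}$ when the exponent is nonnegative. The only exception is $j=d+1$, $m=d+3$. In that case $\sigma$ is bounded, and \eqref{eq:line} controls the integral along a line.

It remains to bound $\int g(u)\Psi'((u_x-u)/\tau)\,du$, where $g(u)=\int_{2b\zeta\le u}W(u-2b\zeta,\zeta)\,d\zeta$. For $|u-u_x|\le C\ell^2$ we have $b+|u|\ge\delta/(2K)$. If $b>0$, then
\[
g^{(d+1)}(u)=\int_{2b\zeta\le u}\partial_t^{d+1}W(u-2b\zeta,\zeta)\,d\zeta+\sum_{i=0}^d(2b)^{-i-1}\,(\partial_\zeta^i\partial_t^{d-i}W)\Bigl(0,\frac u{2b}\Bigr).
\]
If $b=0$, then $u$ stays away from $0$ and the sum is absent. The integral is at most $C\phi^{-d-1}$ in absolute value. The $i$th term of the sum is at most $C\phi^{-d}b^{-i-1}e^{-cu^2/b^2}\le C\phi^{-d}(b+|u|)^{-i-1}$. Thus $|g^{(d+1)}|\le C(\phi\delta)^{-d-1}$. Subtracting the Taylor polynomial of $g$ of degree $d$ gives the bound $C\ell^{2d+4}(\phi\delta)^{-d-1}=C\ell^2\phi^{d+1}$. This proves \eqref{eq:pointwise}.
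\end{proof}

\step{3}{The Signal}

\begin{lemma}\label{lem:signal}
There are positive constants $\Lambda,c_0,c_1,h_0$ with the following property. For all $h\le h_0$ and $x_0\in M$, there is a test with $a\in M\cap B(x_0,h)$, $U$ spanning $T_aM$, $\varrho=\sigma^2$ and $c_0h\le\ell\le h$, such that $Q\psi\ge4c_1h^{d+2}$.
\end{lemma}

\begin{proof}
We will choose $\Lambda$, $R\ge1$, $\varepsilon$ and $h_0$, in this order. Take $a,U,A,r_*$ from Lemma \ref{lem:spot} and put $\ell=r_*/R$. Then $u_x=r^2$, $b\le r^2/2$ and $\theta\le Cr$. For large $R$, Lemma \ref{lem:cancel} with $\delta_0=R^2\ell^2$ gives
\begin{equation}\label{eq:far}
\int_{r>R\ell}|{\cal I}|\,d\Vol\le C_\Lambda\,\ell^{d+2}/R .
\end{equation}

Now let $r\le R\ell$. Write $Z=(1-t/\sigma^2)^{1/2}\Theta$, where $\Theta$ is uniform on the rim and independent of $t$. Then $\|Z-\Theta\|\le Ct$. The density of $t$ is $(2s^2)^{-1}(1-t/\sigma^2)_+^{m/2-1}$, which is within $Ct$ of $(2s^2)^{-1}$. In \eqref{eq:I}, replace $F(Z)$ by $F(\Theta)$, $\zeta$ by $\Theta_1$, and this density by $(2s^2)^{-1}$. The integrand changes by at most $C_Rt$, and it does not change for $t>C_{R,\Lambda}\ell^2(1+|\Theta_1|)$. The total change is at most $C_{R,\Lambda}\ell^4$. The integral over $t\ge0$ now turns $\Psi'$ into $\tau\Psi$.

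Next replace $A(x+\Theta-a)$ by $A(\Theta)$, and drop the term ${\cal E}_x\Theta$ from the argument of $\chi$. The functions $\omega$ and $\chi$ are Lipschitz, and $\E\|{\cal E}_x\Theta\|\le C\varepsilon R\ell$. With $w=U^T(x-a)$, we obtain
\[
\Bigl|{\cal I}(x)-\frac{\tau}{2s^2}{\cal J}(x)\Bigr|\le C_{R,\Lambda}\,\varepsilon\ell^2,
\]
where
\[
{\cal J}(x)=\E\left[f(x,\Theta)\,\chi\Bigl(\frac{(I-A(\Theta))w}{\ell}\Bigr)\,\omega(A(\Theta))\,\Psi\Bigl(\frac{r^2-2b\Theta_1}{\tau}\Bigr)\right].
\]
The product $\chi\omega$ vanishes unless $\|w\|\le2K_0\ell$, and in that case $r\le4K_0\ell$. For such $x$, Markov's inequality shows that the factor $\Psi$ equals $1$ except with probability $C/\Lambda$. If $r\le\ell/(2+2K_0)$, then $\chi\omega=1$ with probability at least $c$, by Lemma \ref{lem:window}. Therefore
\[
\int_{r\le R\ell}{\cal J}\,d\Vol\ge(c-C/\Lambda)\,\ell^d ,
\]
where $c$ and $C$ do not depend on $\Lambda$, $R$ or $\varepsilon$. Choose $\Lambda\ge2C/c$. Then choose $R$ large in \eqref{eq:far}, and then $\varepsilon$ and $h_0$ small. This gives $Q\psi\ge c\ell^{d+2}$ with $\ell\ge c_\varepsilon h/R$.
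\end{proof}

\step{4}{The Variance}

\begin{lemma}\label{lem:var}
Every test satisfies $Q\psi^2\le C\ell^3$ if $d\ge2$, and $Q\psi^2\le C\ell^3\log(1/\ell)$ if $d=1$.
\end{lemma}

\begin{proof}
Fix $x\in M$ and put $v=\|U^T(x-a)\|$. Now let $\zeta\in\R^{d+1}$ be the coordinates of $Z$ in a subspace that contains $P_x^\perp(a-x)$ and the range of $P_x^\perp U$. Suppose that $\psi(x+Z)\ne0$. Then $t$ lies in an interval of length $C\ell^2$ determined by $\zeta$. Also $\|U^T(x-a)+U^TZ\|\le\ell$. This confines $\zeta$ to a slab of width $2\ell/\theta$, and it implies $\ell+\theta+v\le2(\ell+\theta)(1+\|\zeta\|)$. By Lemma \ref{lem:noise},
\[
\P(\psi(x+Z)\ne0)\le C\ell^2\int_{\rm slab}\frac{(\ell+\theta)(1+\|\zeta\|)}{\ell+\theta+v}\,e^{-c\|\zeta\|^2}d\zeta\le\frac{C\ell^3}{\ell+\theta+v}.
\]
Let $\eta\le1/4$, and let $x,x'$ both lie in the set $\{\theta+v\le\eta\}$. By part 1 of Lemma \ref{lem:geo},
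\[
\|x'-x\|\le2\eta+\eta\|x'-x\|+\|x'-x\|^2/2 .
\]
So $\|x'-x\|\le1/2$ implies $\|x'-x\|\le4\eta$. Since $M$ is covered by $C$ balls of radius $1/4$, we get $\Vol\{\theta+v\le\eta\}\le C\eta^d$. This bound is trivial for larger $\eta$. Summing over dyadic values of $\eta\ge\ell$ proves the lemma.
\end{proof}

\step{5}{The Estimator}
For each dyadic $h\in[1/n,h_0]$, take a product net of mesh $n^{-C}$ in the set of tests with $c_0h\le\ell\le h$. For large $C$, rounding a test to the net changes each parameter by at most $h^2$, and changes $\psi$ by at most $c_1h^{d+2}$ on the support of $Q$. The nets contain at most $n^{CD}$ tests in all. Apply Bernstein's inequality to $\psi$ and to $\psi^2$. With probability at least $1-1/n$, all of these tests satisfy
\begin{equation}\label{eq:bern}
|Q_n\psi-Q\psi|^2\le C_1\epsilon_n(Q_n\psi^2+\epsilon_n),\qquad Q_n\psi^2\le2Q\psi^2+C\epsilon_n .
\end{equation}
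Let $h$ be the smallest scale at which
\begin{equation}\label{eq:select}
C_1\epsilon_n\bigl(\max_\psi Q_n\psi^2+\epsilon_n\bigr)\le c_1^2h^{2d+4}.
\end{equation}
Say that a test in this net \emph{fires} if $Q_n\psi\ge2c_1h^{d+2}$. For each $\varrho$, let $S_\varrho$ be the set of pairs $(a,U)$ that occur with $\varrho$ in a test that fires.

Lemma \ref{lem:cancel} does not prevent a test with a badly tilted frame from firing. We therefore prune. Call a set $S$ of pairs, with set of centers $X$, \emph{coherent} if
\[
\dist\bigl(a\pm hu,\ \conv(X\cap B(a,10h))\bigr)\le60h^2
\]
for every $(a,U)\in S$, every column $u$ of $U$, and both signs. A union of coherent sets is coherent. So $S_\varrho$ has a largest coherent subset $S_\varrho^*$, which is found by deleting violating pairs until none is left.

\begin{lemma}\label{lem:sound}
For each $K$ there is $K'$ such that the following holds on the event \eqref{eq:bern}, provided $h_0\le c_K$. If $\varrho\le\sigma^2+Kh^2$, then every $(a,U)\in S_\varrho^*$ satisfies $\dist(a,M)+|\varrho-\sigma^2|\le K'h^2$.
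\end{lemma}

\begin{proof}
Choose $(a,U)\in S^*_\varrho$ to maximize $\rho=\dist(a,M)$. We claim that, for all $x\in M$,
\begin{equation}\label{eq:tilt}
\theta\le C(\sqrt\rho+h+r).
\end{equation}
This is trivial if $\rho>1/2$. Otherwise let $x_0=\pi(a)$. Every center $a'\in B(a,10h)$ has $\|\pi(a')-x_0\|\le20h$, and hence $\|P_{x_0}^\perp(a'-x_0)\|\le\rho+200h^2$. By coherence,
\[
\|(a-x_0)\pm hP_{x_0}^\perp u\|\le\rho+260h^2
\]
for each column $u$. Squaring and averaging over the two signs gives $\|P_{x_0}^\perp u\|^2\le C(\rho+h^2)$. Since $\|x-x_0\|\le2r$, the claim follows.

Put $\delta_0=\min\{1,\rho+|\varrho-\sigma^2|\}$ and suppose that $\delta_0\ge K'h^2$. Part 4 of Lemma \ref{lem:geo} gives $\rho\le b+Cr^2$. So for large $K'$,
\[
b+|u_x|\ge b+r^2+|\varrho-\sigma^2|-2Kh^2\ge c(\delta_0+r^2)
\]
on all of $M$. By \eqref{eq:tilt} and Lemma \ref{lem:cancel}, $Q\psi\le Ch^{d+2}/\sqrt{K'}$ for the test that fired. But \eqref{eq:bern} and \eqref{eq:select} give $Q\psi\ge c_1h^{d+2}$. This is a contradiction for large $K'$. Hence $\delta_0<K'h^2<1$.
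\end{proof}

Let $K_1$ be one plus the value of $K'$ for $K=1$. Let $\hat\varrho$ be the smallest $\varrho$ for which $S_\varrho^*$ is nonempty. Let $X$ be the set of centers of all the $S_\varrho^*$ with $\varrho\le\hat\varrho+K_1h^2$. The estimator is
\[
\hat M=\hull(X,2h).
\]
If $h$ or $\hat\varrho$ does not exist, put $\hat M=\{0\}$. The computation takes time $n^{CD}$.

\begin{proof}[Proof of Theorem \ref{thm:perp}]
The loss is at most $2L$, so we may work on the event \eqref{eq:bern}. Round the tests of Lemma \ref{lem:signal}, for all $x_0\in M$, to the net. They share a value $\varrho^*$ with $|\varrho^*-\sigma^2|\le h^2$, and they all fire. Their centers lie in $M\oplus h^2$, and every point of $M$ is within $2h$ of one of them. By Lemma \ref{lem:hull} with $\eta=2h$ and $K=1/4$, their pairs form a coherent set. Thus $\hat\varrho\le\varrho^*$.

Lemma \ref{lem:sound} with $K=1$ gives $\varrho^*\le\hat\varrho+K_1h^2$, so $M\subset X\oplus2h$. The same lemma with $K=K_1+1$ gives $X\subset M\oplus Ch^2$. By Lemma \ref{lem:hull}, $H(\hat M,M)\le Ch^2$.

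It remains to bound $h$. By Lemma \ref{lem:var}, \eqref{eq:select} holds at every scale above $C\epsilon_n^{1/(2d+1)}$ if $d\ge2$, and above $C(\epsilon_n\log n)^{1/3}$ if $d=1$. If there is no such scale below $h_0$, the theorem is trivial. Finally, the support of $\psi$ has Lebesgue measure at most $C_Dh^{d+2}$. So if $Q$ has a bounded density, \eqref{eq:select} holds at every scale above $C'(\log n/n)^{1/(d+2)}$.
\end{proof}

\section{A Fast, Optimal Estimator for Additive Noise}\label{sec:additive}

In this section $m=D\ge2d+13$. We use the distances $\|Y_i-a\|$ to estimate a kernel smoothing of the \emph{noiseless} distribution $\mu$. We then apply mean shift at decreasing bandwidths.

Let $N$ be the length of a standard Gaussian vector in $\R^D$, and let $V$ be independent of $N$ and uniform on $[1,2]$. For a bandwidth $h\le1$ put $\lambda=VN/(2\sigma h)$. For $j=0,1$ define
\[
\psi_j(u)=-2s^2\,\E\bigl[V^{-2j}\lambda\sin(\lambda u)\bigr],\qquad k_j(r)=\E\bigl[V^{-2j}e^{-V^2r^2/(2h^2)}\bigr],
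\]
and
\[
\hat G_j(a)=\frac1n\sum_{i=1}^n\psi_j(\|Y_i-a\|^2-\sigma^2),\qquad G_j(a)=\int k_j(\|x-a\|)\,\mu(dx).
\]

\begin{lemma}\label{lem:kde}
With probability at least $1-1/n$, for all dyadic $h\in[\epsilon_n^{1/(2d+3)},1]$ and all $a\in B(0,L+1)$,
\[
|\hat G_0(a)-G_0(a)|\le Ch^{d+1},\qquad\|\nabla\hat G_1(a)-\nabla G_1(a)\|\le Ch^d .
\]
\end{lemma}

\begin{proof}
{\em Bias.} With $r=\|x-a\|\le C$, we have $\|x+Z-a\|^2-\sigma^2=r^2-t-2r\zeta$, where $(t,\zeta)$ has density $p_1$. The mean of $\psi_j$ at this argument is
\[
K_j(r)={\rm Re}\,\E\bigl[V^{-2j}e^{i\lambda r^2}\Phi(\lambda,2\lambda r)\bigr],\qquad
\Phi(\lambda,w)=2s^2\int\!\!\int_0^\infty i\lambda e^{-i\lambda t-iw\zeta}p_1\,dt\,d\zeta .
\]
Two integrations by parts in $t$ give $\Phi(\lambda,w)=\Phi_0(w)+(i\lambda)^{-1}\Phi_1(\lambda,w)$, where
\[
\Phi_0(w)=\E e^{-iw\Theta_1},\qquad
\Phi_1(\lambda,w)=2s^2\int e^{-iw\zeta}\Bigl(\partial_tp_1(0,\zeta)+\int_0^\infty e^{-i\lambda t}\partial_t^2p_1\,dt\Bigr)d\zeta .
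\]
Since $2(d+5)\le D-3$, Lemma \ref{lem:noise} allows $d+3$ further integrations by parts in $\zeta$. So $\Phi_0$, $\Phi_1$ and their first derivatives in $w$ are bounded by $C(1+|w|)^{-d-3}$.

The variable $N\Theta_1/\sigma$ is standard Gaussian. Hence $\E[V^{-2j}\Phi_0(2\lambda r)]=k_j(r)$ exactly. Using $|e^{i\lambda r^2}-1|\le\lambda^{-1}(\lambda r)^2$, we obtain
\[
|K_j-k_j|\le C\,\E\bigl[\lambda^{-1}(1+\lambda r)^{-d-1}\bigr],\qquad|K_j'-k_j'|\le C\,\E\bigl[(1+\lambda r)^{-d-1}\bigr].
\]
Since $\E(\lambda h)^{-d-2}\le C$, these are at most $Ch(1+r/h)^{-d-1}$ and $C(1+r/h)^{-d-1}$. Their integrals against $\mu$ are at most $Ch^{d+1}$ and $Ch^d$.

{\em Fluctuations.} The density of $\lambda$ is at most $2h\,\E[\sigma/N]\le Ch$. Together with Plancherel's theorem, this gives, for $l=0,1,2$,
\[
\sup|\psi_j^{(l)}|\le Ch^{-1-l},\qquad\int|\psi_j^{(l)}|^2\le Ch\,\E\lambda^{2+2l}\le Ch^{-1-2l}.
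\]
For a unit vector $e$, the quantity $\langle e,\nabla\hat G_1(a)\rangle$ is an average of copies of
\[
W=-2\psi_1'(\|Y-a\|^2-\sigma^2)\langle e,Y-a\rangle .
\]
Condition on $\xi$, use Lemma \ref{lem:noise} with $k=2$, and integrate first over $t$. This gives $\E|W|^k\le Ch^{-3}(Ch^{-2})^{k-2}k!$ for $k\ge2$. Apply Bernstein's inequality to a $1/2$-net of vectors $e$ and an $n^{-C}$-net of points $a$. There are at most $n^{CD}$ such pairs, and the deviation is at most
\[
C\bigl(\sqrt{h^{-3}\epsilon_n}+h^{-2}\epsilon_n\bigr)\le Ch^d .
\]
For $\hat G_0$ the same argument gives $C(\sqrt{h^{-1}\epsilon_n}+h^{-1}\epsilon_n)\le Ch^{d+1}$. All Lipschitz constants in $a$ are polynomial in $n$, so the bounds extend from the net to the ball.
\end{proof}

Say that $a$ is \emph{accepted} if $\hat G_0(a)\ge2c_2h^d$. For an accepted point, define
\[
{\sf shift}(a)=a+h^2\,\nabla\hat G_1(a)/\hat G_0(a).
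\]

\begin{lemma}\label{lem:shift}
There are positive constants $c_2,K,h_0$ such that the following holds for $h\le h_0$, on the event and in the range of Lemma \ref{lem:kde}. Every $a\in M\oplus h$ is accepted. Every accepted point satisfies $\|{\sf shift}(a)-a\|\le Kh$ and $\dist({\sf shift}(a),M)\le Kh^2$.
\end{lemma}

\begin{proof}
We have $e^{-2r^2/h^2}\le k_0(r)\le e^{-r^2/(2h^2)}$. By part 5 of Lemma \ref{lem:geo}, there is $c_2$ such that $G_0\ge3c_2h^d$ on $M\oplus h$. Also $G_0(a)\le Ch^d\exp(-\dist(a,M)^2/(4h^2))$. For small $h_0$, Lemma \ref{lem:kde} gives the first claim, and shows that an accepted point has $G_0(a)\ge c_2h^d$ and $\dist(a,M)\le Ch$. For such a point consider the weighted mean
\[
\bar x=a+h^2\,\frac{\nabla G_1(a)}{G_0(a)}=\frac1{G_0(a)}\int x\,k_0(\|x-a\|)\,\mu(dx).
\]
The weighted mean of $\|x-a\|^2$ is at most $Ch^2$. With $x_0=\pi(a)$, it follows that $\|\bar x-a\|\le Ch$ and $\|P_{x_0}^\perp(\bar x-x_0)\|\le Ch^2$. So $\dist(\bar x,M)\le Ch^2$. Finally, $\|{\sf shift}(a)-\bar x\|\le Ch^2$ by Lemma \ref{lem:kde}.
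\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:add}]
Fix a small dyadic $h_0$. We may assume that $\epsilon_n$ is below a small constant, since otherwise $\hat M=\{0\}$ suffices. For $h=h_0,h_0/2,\ldots$ we construct sets $X_h\subset B(0,L+1)$ with $M\subset X_h\oplus h$ and $|X_h|\le Ch^{-d}$.

To start, let $\hat\Sigma=n^{-1}\sum_iY_iY_i^T-\sigma^2(D+2)^{-1}I$, whose mean is $\Sigma=\E\,\xi\xi^T$. By Lemma \ref{lem:noise}, the one-dimensional projections of $Y$ are uniformly sub-Gaussian. Bernstein's inequality on a net gives $\|\hat\Sigma-\Sigma\|\le C\sqrt{\epsilon_n}\le\alpha$ with probability at least $1-1/n$, where $\alpha$ is a small constant. Let $E$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\alpha$. Then $\dim E\le L^2/\alpha$, and $\E\langle e,\xi\rangle^2\le3\alpha$ for all unit vectors $e\perp E$. A point of $M$ at distance at least $h_0/2$ from $E$ would give such a vector with $\E\langle e,\xi\rangle^2\ge ch_0^{d+2}$. For small $\alpha$ this is impossible. So we may take $X_{h_0}$ to be an $h_0/2$-net of $E\cap B(0,L)$.

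Given $X_h$, shift its accepted points, and let $X$ be a maximal $h$-separated subset of the result. By Lemma \ref{lem:shift}, $X\subset M\oplus Kh^2$ and $M\subset X\oplus(K+2)h$. By Lemma \ref{lem:hull}, the set $\hat M_h=\hull(X,(K+2)h)$ satisfies
\[
H(\hat M_h,M)\le Ch^2\le h/4 .
\]
By part 5 of Lemma \ref{lem:geo}, $\hat M_h$ is a union of at most $Ch^{-d}$ polytopes, each with at most $C$ vertices and diameter at most $Ch$. Convex combinations with weights in a fixed grid therefore give an $h/4$-net of $\hat M_h$ of size at most $Ch^{-d}$. This net is $X_{h/2}$.

Return $\hat M_h$ at the last $h\ge\epsilon_n^{1/(2d+3)}$. If any set is empty, exceeds its size bound, or leaves $B(0,L+1)$, stop and return $\{0\}$. The loss is then always bounded, and the risk bound follows. In all, at most $C\sqrt n$ points are examined, each at cost $CnD$. Forming $\hat\Sigma$ costs $CnD^2$.
\end{proof}

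\section{Conclusion and Open Questions}

In both models the reach is not a limit on the noise. Large noise costs a change of exponent and a sample size proportional to $D$. Several points deserve comment.

\begin{enumerate}
\item For perpendicular noise, the exponent changes because fibers focus, and not because they overlap. Suppose that the second fundamental form has norm at most $(1-\eta)/\sigma$. Then the map $(x,z)\mapsto x+z$ has Jacobian at least $\eta^d$. Two discs that contain the same point $y$ have centers at geodesic distance at least $\eta\sigma$, because $\|y-\cdot\|^2$ is strictly convex along shorter geodesics from either center. So the density is bounded, and for fixed $D$ Theorem \ref{thm:perp} gives the rate $(\log n/n)^{2/(d+2)}$.
\item Our upper and lower bounds differ by logarithmic factors. The lower bounds need $s\ge s_0$, and we do not know the exact rates at intermediate noise levels. The perpendicular lower bound uses a nonconstant $f$ on one small patch, so it does not apply to the subclass with constant $f$.
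\item Low codimension remains open. In particular, our results do not cover hypersurfaces.
\item The estimator of Theorem \ref{thm:perp} takes time exponential in $D$. It would be useful to have an analogue of Section \ref{sec:additive} for that model, and to adapt to $d$ and $L$.
\end{enumerate}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:geometric}}\label{app:lower}

{\bf The manifolds.}
We have $M_e=\Xi(M_*)$, where $\Xi(v,z)=(v,z+\chi_0(\|z\|)g_e(v))$ and $\chi_0$ is a smooth cutoff equal to $1$ near $0$ and to $0$ beyond $1$. For small $\epsilon$, both $\|D\Xi-I\|$ and $\|D^2\Xi\|$ are at most $1/4$. For $x,x'\in M_*$, Taylor's formula bounds the distance from $\Xi(x')-\Xi(x)$ to the tangent space at $\Xi(x)$ by
\[
\Bigl(\frac54\cdot\frac1{10}+\frac14\Bigr)\frac{\|x'-x\|^2}2\le\frac{\|\Xi(x')-\Xi(x)\|^2}2 .
\]
So $M_e$ has reach at least $1$, and $M_e\in\cM$ if $s_0\le L$ is large. Within distance $\gamma$ of the point $(0,\gamma e)\in M_e$, the manifold $M_{e'}$ lies in $\R^d\times[0,\infty)e'$. This proves part 1.

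\medskip\noindent{\bf The distributions.}
We first construct unnormalized measures. Let $\nu$ be Lebesgue measure on $\R^D$ divided by the volume of the $m$-dimensional ball of radius $\sigma$. The \emph{patch} is the set of points $(w,G(w)e)$ with $\|w\|\le h$, where $G(w)=\gamma\beta(w/h)$. Off the patch we use the volume measure and uniform noise. This produces a measure $\Gamma$ that does not depend on $e$. The patch produces a measure $\Gamma_e$, defined below. In each model we find functions $\alpha_-\le\alpha_e\le\alpha_+$, with $\alpha_\pm$ independent of $e$, such that
\begin{equation}\label{eq:sandwich}
\|\Gamma_e-\alpha_e\nu\|_{\rm TV}\le C\,\P(|Z_1|>t_n-1).
\end{equation}
Here $Z_1$ denotes one coordinate of the uniform noise.

In the additive model, give the patch the measure $dw$, and put
\[
\alpha_\pm(y)=\int_{\|w\|\le h}1\{\|y-(w,0)\|^2\le\sigma^2\pm h^2\}\,dw .
\]
Where $|\langle z,e\rangle|\le t_n$, the bump changes squared distances by at most $3\gamma t_n\le h^2$. Let $\alpha_e$ be $d\Gamma_e/d\nu$ on that set and $\alpha_-$ elsewhere. Then \eqref{eq:sandwich} holds.

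In the perpendicular model put $\alpha_\pm(y)=1\{\|v\|\le h,\ \|z\|^2\le\sigma^2\pm h^2\}$. Let ${\sf n}(w)$ be the upward unit normal to the graph of $G$ in $\R^d\times\R e$. Let $k_i(w)$ be the principal curvatures, so that $|k_i|\le C\epsilon/t_n$. A noise vector has the form $Z=\tau{\sf n}(w)+(0,z')$ with $z'\perp e$. On the patch take
\[
f=1+\chi_1(\tau/t_n)\Bigl(\prod_i(1-\tau k_i)-1\Bigr),
\]
where $\chi_1$ is a smooth cutoff equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Then $1/2\le f\le2$, and the derivatives of $f$ along the fiber are bounded in terms of $d$ alone.

The map $E(w,\tau)=(w,G(w))+\tau{\sf n}(w)$ differs from the identity by a $C\epsilon$-Lipschitz map on $\R^d\times[-2t_n,2t_n]$. So it is injective there, and it is the identity for $\|w\|\ge h$. For $|\tau|\le t_n$ the function $f$ is the Jacobian of $(x,Z)\mapsto x+Z$. Hence this part of $\Gamma_e$ is the restriction of $\nu$ to a set ${\cal C}_e\subset\{\|v\|\le h\}$. For $|\tau|\le t_n$ we also have $|\langle z,e\rangle-\tau|\le\gamma+t_n\|\nabla G\|^2\le2\gamma$, and therefore
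\[
\bigl|\,\|z\|^2-\|Z\|^2\bigr|\le6\gamma t_n\le h^2 .
\]
Thus $1_{{\cal C}_e}\le\alpha_+$. Conversely, if $\alpha_-(y)=1$ and $|\langle z,e\rangle|\le t_n-1$, then projecting $(v,\langle z,e\rangle)$ onto the graph of $G$ shows that $y\in{\cal C}_e$. So \eqref{eq:sandwich} holds with $\alpha_e=\max\{1_{{\cal C}_e},\alpha_-\}$.

Let $Q_e$, $\tilde Q_e$ and $\bar Q$ be the normalizations of $\Gamma+\Gamma_e$, $\Gamma+\alpha_e\nu$ and $\Gamma+\alpha_+\nu$. All three masses lie between $c$ and $C$, and the bounds on the first depend only on $d$. So $Q_e$ belongs to the model if $s_0$ is large. Part 2 follows from \eqref{eq:sandwich}, Lemma \ref{lem:noise} and the choice of $t_n$. Let $p$ be the density with respect to $\nu$ of the absolutely continuous part of $\Gamma$. The variance of the unnormalized likelihood ratio is at most its mean squared distance from $1$. Therefore
\[
\chi^2(\tilde Q_e,\bar Q)\le C{\cal X},\qquad{\cal X}=\int\frac{(\alpha_+-\alpha_-)^2}{\alpha_++p}\,d\nu .
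\]
It remains to show that $p$ is large on most of the set where $\alpha_+\ne\alpha_-$.

\medskip\noindent{\bf The ripples.}
Given $y=(v,z)$, call a point $x=(w,\pm\epsilon r_j^2e_j)$ of ripple $j$ a \emph{crest point} if its sign is that of $z_j$. Since $r_j\le\|w\|\le2r_j$, a crest point satisfies
\begin{equation}\label{eq:crest}
\|y-x\|^2\le\|y\|^2-2\langle v,w\rangle+(5-2\epsilon|z_j|)\,r_j^2 .
\end{equation}
Let $j(z)$ be the first index with $|z_j|\ge3/\epsilon$. For this index the last term is at most $-r_j^2$.

Suppose that $z$ is uniform on a sphere with $\|z\|^2\ge(D-d)s^2-100$. Condition on an initial run of coordinates that are all smaller than $3/\epsilon$ in absolute value. If $s_0$ is large, the remaining $k$ coordinates are uniform on a sphere of squared radius at least $ks^2/2$. The next coordinate is then small with probability at most $C/(\epsilon s)$, where $C$ is absolute, and with probability $0$ if $k=1$. Choose $s_0$ so that $C/(\epsilon s_0)\le4^{-d-1}$. Since either $J=D-d$ or $r_J<4h$, we obtain
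\begin{equation}\label{eq:first}
\P(j(z)>j)\le r_j^{2d+2},\qquad\P(j(z)>J)\le Ch^{2d+2}.
\end{equation}

\medskip\noindent{\bf Part 3, perpendicular model.}
Let $y$ lie in the layer $\{\alpha_+\ne\alpha_-\}$, with $v\ne0$ and $j=j(z)\le J$. Minimize $\|y-x\|^2$ along the meridian of ripple $j$ in the direction of $v$. At both ends the value is at least $\|z\|^2$. By \eqref{eq:crest}, at a crest point it is at most $\|z\|^2-r_j^2\le\sigma^2$. So the minimizer $x$ is interior, and by rotational symmetry $y$ lies in the normal disc at $x$. The component of $y-x$ in $\R^d\times\R e_j$ has length at most $|z_j|$.

At this preimage, the Jacobian of $(x,Z)\mapsto x+Z$ has one factor for the meridian, which is at most $1+|z_j|$ in absolute value. It has $d-1$ factors for the rotations, each equal to $\|v\|/\|w\|\le h/r_j$. By the area formula,
\[
p(y)\ge\frac{(r_j/h)^{d-1}}{1+|z_j|}
\]
for almost every such $y$. The layer has $\nu$-measure at most $Ch^{d+2}$. Condition on $v$ and $\|z\|$, and use the Cauchy--Schwarz inequality and \eqref{eq:first}. This gives
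\[
{\cal X}\le Ch^{d+2}\Bigl(\sum_{j\le J}(h/r_j)^{d-1}\,r_{j-1}^{d+1}+h^{2d+2}\Bigr)\le Ch^{2d+1}.
\]

\medskip\noindent{\bf Part 3, additive model.}
Put $u=\|y\|^2-\sigma^2$. The difference $\Delta=\alpha_+-\alpha_-$ is the measure of the set of $w\in B(0,h)$ with $|u-2\langle v,w\rangle+\|w\|^2|\le h^2$. This set lies in a slab of width $2h^2/\|v\|$. So $\Delta$ depends only on $(u,v)$, vanishes unless $|u|\le2h\|v\|+2h^2$, and satisfies
\[
\Delta\le\frac{Ch^{d+1}}{h+\|v\|},\qquad\int\Delta\,du\le Ch^{d+2}.
\]
The crest points of ripple $j$ with $\langle v,w\rangle\ge r_j\|v\|/2$ have volume at least $cr_j^d$. If $\Delta>0$ and $j=j(z)\le J$, then \eqref{eq:crest} and $r_j\ge2h$ place all of them within $\sigma$ of $y$. Hence $p(y)\ge cr_j^d$. If $\Delta>0$ and $\|v\|\ge8$, the same conclusion holds with $j=1$ for every $z$. If $\Delta>0$ and $\|v\|<8$, then \eqref{eq:first} applies conditionally on $(u,v)$.

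Under $\nu$, the density of $(u,v)$ is given by the formula for $p_d(-u,v)$ in Lemma \ref{lem:noise}, for either sign of $u$. It is at most $Ce^{-c\|v\|^2}$ where $\Delta>0$. Since $\sum_jr_j^{-d}r_{j-1}^{2d+2}\le C$ and $\Delta\le\alpha_+$,
\[
{\cal X}\le C\iint(\Delta^2+h^{2d+2}\Delta)\,e^{-c\|v\|^2}du\,dv\le Ch^{2d+3}\log(1/h).
\]
This completes the proof. \hfill$\square$

\subsection{Proofs of Lemmas \ref{lem:spot} and \ref{lem:window}}\label{app:tests}

We use the following case of the affine approximation theorem of \citet{BJLPS}. For each $\varepsilon>0$ there is $c(d,\varepsilon)>0$ with this property. If $F$ is a $K$-Lipschitz map from a ball of radius $r$ in $\R^d$ into a Hilbert space, then there is a sub-ball of radius $r_*\ge c(d,\varepsilon)r$ on which $F$ is within $\varepsilon Kr_*$ of an affine map.

\begin{proof}[Proof of Lemma \ref{lem:spot}]
Let $x(w)=x_0+w+g_{x_0}(w)$ for $\|w\|\le h/2$. The map $w\mapsto P_{x(w)}$ is $C$-Lipschitz in the Frobenius norm, because its increments have rank at most $2d$. Apply the theorem. Let $w_*$ and $r_*$ be the center and radius of the sub-ball, and let ${\cal L}$ be the linear part of the affine map. Since $\varepsilon\le1$, we have $\|{\cal L}\|\le C$. Put $a=x(w_*)$, and let $U$ span $T_aM$.

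Every $x\in M\cap B(a,r_*)$ equals $x(w)$ for $w=w_*+P_{x_0}(x-a)$, which lies in the sub-ball. Also $\|x-a-UU^T(x-a)\|\le r_*^2\le\varepsilon r_*$. Hence
\[
\|P_x-P_a-{\cal L}(P_{x_0}UU^T(x-a))\|\le C\varepsilon r_* .
\]
Define $A(z)w=U^T{\cal L}(P_{x_0}Uw)z$ for $w\in\R^d$. For $z\in T_x^\perp M$ we have $U^Tz=U^T(P_a-P_x)z$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
After a rotation, $A(\Theta)$ depends on at most $d^2$ coordinates of $\Theta$. If $m\ge d^2+2$, Lemma \ref{lem:noise} bounds their density below near the origin. Then $\P(\|A(\Theta)\|\le1/2)\ge c$, and $K_0=2$ suffices.

Only finitely many $m$ remain. By compactness in $(A,s)$, it suffices to show that $\det(I-A(z))$ cannot vanish on the whole sphere $\|z\|=\sigma$. Suppose that it does. This polynomial equals $1$ at the origin, so it factors as $(\sigma^2-\|z\|^2)^kF(z)$, where $k\ge1$ and $F(z_0)\ne0$ for some $z_0$ on the sphere. Choose $w\ne0$ with $A(z_0)w=w$. Since $m>d$, there is $z_1\ne0$ with $A(z_1)w=0$. The determinant then vanishes on the line $z_0+\R z_1$. But near $z_0$ its zero set is the sphere, which contains no segment.
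\end{proof}

\end{document}
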